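\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title[Bonami inequalities for determinantal processes]{Bonami inequalities for the discrete sine process and for non-projection stationary determinantal processes}
\author{Claude}
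\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\xi$ be a stationary determinantal process on $\Z$ whose symbol either is the indicator function of an arc (the discrete sine process) or is not an indicator function. We prove that all $L^p$-norms, $p<\infty$, are equivalent on the polynomials in $\xi$ of degree at most $d$, with constants independent of the number of variables. We also determine, up to constants, the distance from such a polynomial to those of lower degree. The upper moment estimate used in the proof holds for every symbol and settles the case $d=1$ in general. For indicator functions of sets other than arcs, the case $d\ge2$ is left open.
\end{abstract}

\maketitle

\section{Introduction}

Consider the circle $\T=\R/\Z$ with its Haar measure $\m$, and a Borel function $f:\T\to[0,1]$, called the symbol, with mean $\sigma\in(0,1)$. Put $K(x,y)=\widehat f(x-y)$. The stationary determinantal process with symbol $f$ (Lyons and Steif \cite{LS}) is the random element $\xi=(\xi_x)$ of $\{0,1\}^\Z$ such that
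\[
\E(\xi_{x_1}\cdots\xi_{x_k})=\det\big(K(x_i,x_j)\big)_{1\le i,j\le k}
\]
whenever $x_1,\dots,x_k$ are distinct. A constant symbol gives independent variables. The operator $K$ is a projection exactly when $f$ is a.e.\ an indicator function. If $f$ is the indicator function of an arc, $\xi$ is the \emph{discrete sine process} of density $\sigma$. Its law does not depend on the position of the arc, and the centered arc gives
\[
K(x,y)=\frac{\sin \pi\sigma(x-y)}{\pi(x-y)}.
\]

Let $\cP_d$ be the space of real polynomials of degree at most $d$ in the variables $\xi_x$. For independent variables, Bonami's inequality \cite{Bo,OD} bounds $\|F\|_p$ by a multiple of $\|F\|_2$ for all $F\in\cP_d$. It is the basic moment inequality of the analysis of Boolean functions, and its case $d=1$ is Khintchine's inequality.

Fan, Fan and Qiu \cite{FFQ} studied which properties of independent variables persist for $\xi$. They obtained Khintchine's inequality when $f$ is not an indicator function, by comparing both norms with the $\ell^2$-norm of the coefficients. This comparison fails for the sine process, where the variance of $\xi_1+\dots+\xi_N$ has order $\log N$. A moment inequality for that process has to account for every cancellation of this kind, including those among products of the variables.

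We prove Bonami's inequality in every degree under the hypothesis
\begin{equation}\tag{H}\label{H}
\text{$f$ is not an indicator function, or $f$ is the indicator function of an arc.}
\end{equation}
More precisely (Theorem \ref{thm-bonami}),
\begin{equation}\label{bonami}
\|F\|_p\le C(f,d)\,p^{3d/2}\,\|F\|_2\qquad(F\in\cP_d,\ 2\le p<\infty).
\end{equation}

The proof identifies the cancellations. Write
\begin{equation}\label{top}
F=\sum_{x\in\Z^d}a(x)\,\xi_{x_1}\cdots\xi_{x_d}+F',\qquad F'\in\cP_{d-1},
\end{equation}
with $a$ symmetric and finitely supported. Distances are taken in $L^2(\PP)$. If $f$ is not an indicator function, then (Theorem \ref{thm-riesz})
\begin{equation}\label{riesz}
\dist(F,\cP_{d-1})^2\asymp\sum_{x_1,\dots,x_d\ \mathrm{distinct}}a(x)^2 .
\end{equation}
To state the result for the sine process, let $r\in(\Z\setminus\{0\})^d$. Let $\nabla_r$ be the operator which applies the difference $g\mapsto g-g(\cdot+r_i)$ in the $i$-th variable, for every $i$. Let $\Omega_r$ be the set of $x\in\Z^d$ for which the $2d$ points $x_i$, $x_i+r_i$ are distinct. Then (Theorem \ref{thm-sine})
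\begin{equation}\label{energy}
\dist(F,\cP_{d-1})^2\asymp\cE(a)^2:=\sum_r\sum_{x\in\Omega_r}\frac{|\nabla_ra(x)|^2}{r_1^2\cdots r_d^2}.
\end{equation}
Here and below, constants depend only on $f$ and $d$ unless another dependence is indicated.

The upper estimates come from a moment bound for Wick polynomials which holds for \emph{every} symbol (Theorem \ref{thm-upper}). In degree one it reads
\[
\Big\|\sum_xa(x)(\xi_x-\sigma)\Big\|_p\le C(f)\,p^{3/2}\Big\|\sum_xa(x)(\xi_x-\sigma)\Big\|_2,
\]
so the restriction on $f$ in the Khintchine inequality of \cite{FFQ} can be dropped. Hypothesis \eqref{H} enters only in the lower estimates. We do not know whether \eqref{bonami} holds for all indicator functions when $d\ge2$, and we do not claim that the exponent $3d/2$ is optimal. Earlier work is discussed in \S\ref{sec-remarks}.

\section{Moments of Wick polynomials}

In this section $f$ is arbitrary. We write $e(t)=e^{2\pi it}$, and $|t|$ denotes the distance from $t\in\T$ to $0$. Set
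\[
\phi(t)=\int_\T f(q)\big(1-f(q+t)\big)\,dq .
\]
This function is even and continuous, and $\phi(0)\le\phi\le1$ by the Cauchy--Schwarz inequality. We have $\phi(0)=0$ exactly when $f$ is an indicator function. The Fourier coefficients of $\phi$ are the covariances of $\xi$.

For a finitely supported $a:\Z^m\to\R$ put
\[
\wt a(t)=\sum_xa(x)e(x\cdot t),\qquad
\|a\|^2=\int_{\T^m}|\wt a(t)|^2\phi(t_1)\cdots\phi(t_m)\,dt .
\]
For $m=1$, $\|a\|^2$ is the variance of $\sum a(x)\xi_x$. The completion is a real Hilbert space $\cH$ for $m=1$, and is $\cH^{\otimes m}$ in general. An element $a$ of the completion is identified with the function $\wt a$; it need not be a function on $\Z^m$.

The Wick polynomial of $a$ is
\[
W(a)=\sum_xa(x)\,\frac{\partial^m}{\partial\lambda_1\cdots\partial\lambda_m}\bigg|_{\lambda=0}
\frac{\exp\sum_j\lambda_j\xi_{x_j}}{\E\exp\sum_j\lambda_j\xi_{x_j}} .
\]
It differs from $\sum a(x)\xi_{x_1}\cdots\xi_{x_m}$ by an element of $\cP_{m-1}$. For a scalar $a$ we set $W(a)=a$.

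\begin{theorem}\label{thm-upper}
For every symbol $f$ there is $C=C(f)$ such that
\[
\|W(a)\|_p\le(Cmp)^{3m/2}\|a\|\qquad(m\ge1,\ 2\le p<\infty).
\]
In particular, $W$ extends to $\cH^{\otimes m}$ with the same bound.
\end{theorem}

We need three lemmas. Let $\Sigma_k(T)=\{s\in\T^k:s_1+\dots+s_k=T\}$, with the probability measure under which any $k-1$ coordinates are independent and uniform. Put $\mu(s)=\min_i\phi(s_i)$.

\begin{lemma}\label{lem-volume}
We have $\phi>0$ a.e., and there is $A=A(f)\ge1$ such that
\[
\int_{\Sigma_k(T)\cap\{\mu>u\}}\frac{ds}{\phi(s_1)\cdots\phi(s_k)}\le\frac{(Ak)^k}{u}
\qquad(k\ge1,\ T\in\T,\ u>0).
\]
\end{lemma}

\begin{proof}
We first check that $\m\{\phi\le v\}\le Av$ for all $v>0$. This is clear if $\phi(0)>0$. Otherwise $f$ is an indicator function, so $\widehat f(n)\ne0$ for some $n\neq0$, and it suffices to note that
\[
2\phi(t)=\|f(\cdot+t)-f\|_1\ge|\widehat f(n)|\,|e(nt)-1| .
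\]
The case $k=1$ of the estimate is trivial. For $k\ge2$ let $\theta=1/(k-1)$. Where $\phi(s_k)$ is the largest of the $k$ values, it is at least $\prod_{i<k}\phi(s_i)^\theta$. So the integral is at most $k(\int_{\phi>u}\phi^{-1-\theta})^{k-1}$, and
\[
\int_{\phi>u}\phi^{-1-\theta}=(1+\theta)\int_u^\infty v^{-2-\theta}\,\m\{u<\phi\le v\}\,dv\le Ak\,u^{-\theta}.\qedhere
\]
\end{proof}

For a finitely supported $c$ on $\Z^n$, let $\kappa_n(c)=\sum_xc(x)\kappa(\xi_{x_1},\dots,\xi_{x_n})$, where $\kappa$ denotes the joint cumulant. For $B\subset\{1,\dots,n\}$ write $t_B=\sum_{i\in B}t_i$.

\begin{lemma}\label{lem-cumulant}
For $n\ge2$ we have $\kappa_n(c)=\int_{\Sigma_n(0)}\wt c\,\gamma_n$, where
\begin{equation}\label{gamma}
\gamma_n(t)=\sum_{(B_1,\dots,B_l)}\frac{(-1)^{l-1}}{l}\int_\T\prod_{j=0}^{l-1}f(q+t_{B_1}+\dots+t_{B_j})\,dq
\end{equation}
and the sum runs over the ordered partitions of $\{1,\dots,n\}$. Moreover $|\gamma_n(t)|\le2^nn!\,\mu(t)$.
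\end{lemma}

\begin{proof}
For finitely supported $g=\sum_i\lambda_ig_i$ we have $\E\exp\sum g(x)\xi_x=\det(1+(e^g-1)K)$. The coefficient of $\lambda_1\cdots\lambda_n$ in the logarithm is
\[
\sum_{(B_1,\dots,B_l)}\frac{(-1)^{l-1}}l\operatorname{tr}(g_{B_l}K\cdots g_{B_1}K),\qquad g_B=\prod_{i\in B}g_i .
\]
Since $K$ is the Fourier multiplier $f$, this gives \eqref{gamma}.

The integral in \eqref{gamma} is invariant under cyclic rotation of the blocks. We may therefore impose $n\in B_1$ and remove the factor $1/l$. For each ordered partition $(C_1,\dots,C_l)$ of $\{1,\dots,n-1\}$, group the terms $(C_1\cup\{n\},C_2,\dots,C_l)$ and $(\{n\},C_1,\dots,C_l)$. Their sum is
\[
(-1)^{l-1}\int_\T f(q)\big(1-f(q+t_n)\big)\prod_{j=1}^{l-1}f(q+t_n+t_{C_1}+\dots+t_{C_j})\,dq ,
\]
which has modulus at most $\phi(t_n)$. There are at most $2^nn!$ groups, and $\gamma_n$ is symmetric.
\end{proof}

\begin{lemma}\label{lem-flat}
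There is $C=C(f)$ such that, for $k,l\ge1$ and $n=k+l$,
\[
|\kappa_n(a\otimes b)|\le C^n(n!)^{3/2}\|a\|\,\|b\|\qquad(a\in\cH^{\otimes k},\ b\in\cH^{\otimes l}).
\]
\end{lemma}

\begin{proof}
We estimate, in absolute value, the integral
\begin{equation}\label{fibre}
\kappa_n(a\otimes b)=\int_\T dT\int_{\Sigma_k(T)}\int_{\Sigma_l(-T)}\wt a(s)\,\wt b(t)\,\gamma_n(s,t)\,dt\,ds ,
\end{equation}
which thereby also defines the left side on the completions. For $j\ge0$ let $D_j=\{2^{-j-1}<\mu\le2^{-j}\}$ and
\[
\alpha_j(T)^2=\int_{\Sigma_k(T)\cap D_j}|\wt a(s)|^2\prod_i\phi(s_i)\,ds .
\]
Define $\beta_j(T)$ likewise from $b$ and $\Sigma_l(-T)$. By Lemma \ref{lem-volume} and Cauchy--Schwarz,
\begin{equation}\label{shell}
\int_{\Sigma_k(T)\cap D_j}|\wt a|\le(Ak)^{k/2}\,2^{(j+1)/2}\alpha_j(T).
\end{equation}
On $D_j\times D_{j'}$ we have $|\gamma_n|\le2^nn!\,2^{-\max(j,j')}$. Thus \eqref{fibre} is bounded by
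\[
2^{n+1}n!\,(An)^{n/2}\int_\T\sum_{j,j'}2^{-|j-j'|/2}\alpha_j(T)\beta_{j'}(T)\,dT .
\]
The matrix $(2^{-|j-j'|/2})$ is bounded on $\ell^2$, and $\int\sum_j\alpha_j^2=\|a\|^2$, $\int\sum_j\beta_j^2=\|b\|^2$. Since $n^n\le e^nn!$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
We use the diagram formula \cite{GS}. To compute $\E[W(a_1)\cdots W(a_p)]$, place the variables of $a_v$ in the $v$-th row of a table. The expectation is a sum over the partitions of the table in which no block lies inside one row. The term of a partition is obtained by applying $\kappa_{|B|}$, for every block $B$, to the corresponding variables of $a_1\otimes\dots\otimes a_p$. Indeed, the denominators in the definition of $W$ remove precisely the cumulants confined to one row.

Fix such a partition, and let $v(B)$ be the first row met by $B$. By Lemma \ref{lem-flat}, $\kappa_{|B|}$ is a bounded operator from the tensor factors of $B$ in row $v(B)$ to the other factors of $B$. Regard $a_v$ as an operator from its factors lying in blocks with $v(B)<v$ to its factors lying in blocks with $v(B)=v$. Its operator norm is at most its Hilbert--Schmidt norm $\|a_v\|$. The term of the partition is obtained by applying, for $v=1,\dots,p$ in turn, first $a_v$ and then the cumulants with $v(B)=v$, each tensored with an identity. So it is at most
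\[
\prod_v\|a_v\|\prod_BC^{|B|}(|B|!)^{3/2}.
\]
Take $p$ even, $a_v=a$ and $N=mp$. We have $\prod_B|B|!\le N!$, and the sum of $\prod_B|B|!$ over all partitions is at most $2^NN!$. Hence $\E W(a)^p\le(2C)^N(N!)^{3/2}\|a\|^p$. The other values of $p$ follow by monotonicity.
\end{proof}

The proof also shows that the diagram formula remains valid on the completions.

\section{Bonami inequality}

\subsection{The inequality and a chaos decomposition}

\begin{theorem}\label{thm-bonami}
Assume \eqref{H} and let $d\ge1$. Then \eqref{bonami} holds. Consequently all the $L^p$-norms, $0<p<\infty$, are equivalent on $\cP_d$, and for $F\in\cP_d$ and $u>0$,
\[
\PP\big(|F|>u\|F\|_2\big)\le C\exp\big(-cu^{2/(3d)}\big),\qquad
\PP\big(|F|\ge\tfrac12\|F\|_2\big)\ge c>0 .
\]
\end{theorem}

We derive this from a description of the $L^2$-closure $\overline{\cP}_d$. Call $x\in\Z^m$ \emph{diagonal} if two of its coordinates coincide. Let $\cN_m$ be the space of symmetric $a\in\cH^{\otimes m}$ which are orthogonal to the point mass $\delta_x$ for every diagonal $x$. Thus $\cN_0=\R$ and $\cN_1=\cH$. If $x$ is diagonal and $u\in\cH$, then $u\otimes\delta_x$ is a limit of combinations of diagonal point masses. Therefore
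\begin{equation}\label{contract}
\text{contracting the first variable with any $u\in\cH$ maps $\cN_m$ into $\cN_{m-1}$.}
\end{equation}

\begin{theorem}\label{thm-chaos}
Assume \eqref{H}. Every $F\in\overline{\cP}_d$ has a unique expansion $F=\sum_{m=0}^dW(a_m)$ with $a_m\in\cN_m$, and
\[
\|F\|_2^2\asymp\sum_{m=0}^d\|a_m\|^2 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm-bonami}]
Expand $F$ by Theorem \ref{thm-chaos} and apply Theorem \ref{thm-upper} to each term. This gives \eqref{bonami}. The three consequences follow from the inequalities of H\"older, Markov and Paley--Zygmund.
\end{proof}

Theorem \ref{thm-chaos} is trivial for $d=0$ and is proved by induction. For $a\in\cH^{\otimes d}$ set
\[
\rho(a)=\dist\big(W(a),\cP_{d-1}\big).
\]
This is a seminorm, and $\rho(a)\le C\|a\|$ by Theorem \ref{thm-upper}. For $F$ as in \eqref{top} we have $\dist(F,\cP_{d-1})=\rho(a)$. Let $a$ be symmetric and let $a^\circ$ be its projection on $\cN_d$. Then $a-a^\circ$ lies in the closed span of the diagonal point masses, and $\xi_x^2=\xi_x$ gives
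\begin{equation}\label{circ}
W(a)-W(a^\circ)\in\overline{\cP}_{d-1}.
\end{equation}

\begin{lemma}\label{lem-step}
Suppose that the conclusion of Theorem \ref{thm-chaos} holds in degree $d-1$ and that
\begin{equation}\label{coercive}
\|a\|\le C\rho(a)\qquad(a\in\cN_d).
\end{equation}
Then it holds in degree $d$.
\end{lemma}

\begin{proof}
The map $(a_0,\dots,a_d)\mapsto F=\sum W(a_m)$ into $\overline{\cP}_d$ is bounded. By \eqref{coercive}, $\|a_d\|\le C\|F\|_2$. Hence $\|F-W(a_d)\|_2\le C\|F\|_2$, which controls the other $a_m$. So the map is bounded below and has closed range. By \eqref{circ} the range contains $\cP_d$.
\end{proof}

We prove \eqref{coercive} in Section \ref{sec-riesz} when $f$ is not an indicator function, and in Section \ref{sec-sine} for the sine process. This will complete the proof of Theorem \ref{thm-chaos}.

\subsection{Some remarks}\label{sec-remarks}
The closest earlier results that we know of are the following.
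\begin{itemize}
\item In degree one, besides \cite{FFQ}, there are the Bernstein inequalities of Breuer and Duits \cite{BD} and of Bardenet, Ghosh, Simon-Onfroy and Tran \cite{BGST}. They involve the true variance together with $\sup|a(x)|$. For the sine process this supremum is not bounded in terms of the variance.
\item Pemantle and Peres \cite{PP} and Hermon and Salez \cite{HS} prove concentration for nonlinear functions of determinantal processes. The scale there is set by Lipschitz constants or by a Dirichlet form, which may be much larger than the standard deviation.
\item Hypercontractivity is known for uniform subsets of fixed size (Lee and Yau \cite{LY}). Higher order concentration is known under weak dependence conditions (G\"otze, Sambale and Sinulis \cite{GSS}).
\item Asymptotic results on pair statistics were obtained by Aguirre, Soshnikov and Sumpter \cite{ASS} for circular ensembles, and by Frommer and Hanke \cite{FH} and Bj\"orklund \cite{Bj} for projection kernels on Euclidean space. The estimates \eqref{riesz} and \eqref{energy} are uniform over all coefficients.
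\end{itemize}

Several of our tools are classical. The cumulant formula \eqref{gamma} goes back to Costin and Lebowitz \cite{CL} and Soshnikov \cite{So}. Bounding a diagram as a composition of operators is an idea of Mingo and Speicher \cite{MS}. Lemma \ref{lem-wedge} uses the exterior algebra description of Lyons \cite{Ly}. The eigenvector in \S\ref{sec-local} is the free fermion ground state of \cite{LSM}, and our use of it is a form of Gibbs resampling for non-intersecting paths (compare \cite{CH}).

\section{The Riesz property in higher degree}\label{sec-riesz}

\begin{theorem}\label{thm-riesz}
If $f$ is not an indicator function, then \eqref{riesz} and \eqref{coercive} hold for every $d\ge1$.
\end{theorem}

The case $d=1$ is due to \cite{FFQ}. We start from a lower bound valid for all symbols.

\begin{lemma}\label{lem-wedge}
Let $F$ be as in \eqref{top}. For $q,h\in\T^d$ put
\[
\mathcal A(q,h)=\sum_{\pi\in S_d}\operatorname{sgn}(\pi)\,\wt a\big(q_1-h_{\pi(1)},\dots,q_d-h_{\pi(d)}\big).
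\]
Then
\[
\E F^2\ge\iint|\mathcal A(q,h)|^2\prod_{i=1}^d\big(1-f(q_i)\big)f(h_i)\,dq\,dh .
\]
\end{lemma}

\begin{proof}
Let $F$ depend on the finite set $\Lambda$, with $|\Lambda|\ge d$, and let $K_\Lambda$ be the restriction of $K$. Consider the orthogonal projection
\[
P=\begin{pmatrix}K_\Lambda&(K_\Lambda-K_\Lambda^2)^{1/2}\\ (K_\Lambda-K_\Lambda^2)^{1/2}&1-K_\Lambda\end{pmatrix},
\]
and let $\Psi$ be the exterior product of an orthonormal basis of its range. The squared moduli of the coordinates of $\Psi$ form the determinantal measure with kernel $P$ \cite{Ly}, whose restriction to $\Lambda$ is the law of $\xi$. Let $\varepsilon(v)$ denote exterior multiplication by $v$, and $\iota(v)$ its adjoint. Multiplication by $\xi_x$ is the operator $\varepsilon(\delta_x)\iota(\delta_x)$, and $\E F^2=\|F\Psi\|^2$.

Grade the exterior algebra orthogonally by the number of factors from $\ker P$. The operator $\xi_x$ raises the grade by at most one, and its raising part is $\varepsilon((1-P)\delta_x)\iota(P\delta_x)$. For $A=\{x_1<\dots<x_d\}$ put $c_A=d!\,a(x)$. Up to a sign, the component of $F\Psi$ of grade $d$ is
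\[
\sum_Ac_A\,(1-P)\delta_{x_1}\wedge\dots\wedge(1-P)\delta_{x_d}\wedge\iota(P\delta_{x_d})\cdots\iota(P\delta_{x_1})\Psi .
\]
Contraction with $\Psi$ is an antilinear isometry on $\bigwedge^d\operatorname{ran}P$. So this component has squared norm
\[
\sum_{A,B}c_Ac_B\det(K_{A,B})\det\big((1-K)_{B,A}\big).
\]
By the Cauchy--Binet formula for integrals, this equals
\[
\frac1{d!^2}\iint\Big|\sum_{x\in\Z^d}a(x)\det\big(e(q_ix_j)\big)\det\big(e(-h_ix_j)\big)\Big|^2\prod_i\big(1-f(q_i)\big)f(h_i)\,dq\,dh .
\]
Since $a$ is symmetric, the inner sum is $d!\,\mathcal A(q,h)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-riesz}]
We remove all terms of $\mathcal A$ but one by taking differences. For $i<j$ choose $s_{ij}\in[-\epsilon,\epsilon]$, and let $\tau_{ij}$ translate both $q_i$ and $h_j$ by $s_{ij}$. The term of $\pi$ is invariant under $\tau_{ij}$ if $\pi(i)=j$, and every $\pi\ne\mathrm{id}$ has $\pi(i)>i$ for some $i$. Therefore
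\begin{equation}\label{differences}
\prod_{i<j}(\tau_{ij}-1)\,\mathcal A(q,h)=\wt{a_s}(q-h),\qquad
a_s(x)=a(x)\prod_{i<j}\big(e(s_{ij}(x_i-x_j))-1\big).
\end{equation}
Let $U$ be the set of sums of subfamilies of $(s_{ij})$, and put
\[
w=\min_{u\in U}f(\cdot+u),\qquad w'=\min_{u\in U}\big(1-f(\cdot+u)\big).
\]
Translation is continuous in $L^1$ and $\phi(0)>0$. So we can fix $\epsilon=\epsilon(f,d)$ such that $\|f-w\|_1$ and $\|1-f-w'\|_1$ are always at most $\phi(0)/4$. Then
\[
\int_\T w(h)w'(h+t)\,dh\ge\phi(t)-\phi(0)/2\ge\phi(0)/2\qquad(t\in\T).
\]
The left side of \eqref{differences} is a signed sum of $2^{\binom d2}$ translates of $\mathcal A$. By Lemma \ref{lem-wedge}, each has $L^2$-norm at most $\|F\|_2$ for the weight $\prod_iw'(q_i)w(h_i)$. By Parseval's identity,
\[
\big(\phi(0)/2\big)^d\sum_x|a_s(x)|^2\le4^{\binom d2}\,\E F^2 .
\]
Now average over independent uniform $s_{ij}$. The mean of $|e(sn)-1|^2$ over $s\in[-\epsilon,\epsilon]$ is bounded below uniformly in the integer $n\ne0$. Let $a^*$ be $a$ with its diagonal values replaced by zero. As $F'$ in \eqref{top} is arbitrary, we obtain $\|a^*\|_{\ell^2}\le C\rho(a)$. Conversely, $\rho(a)=\rho(a^*)\le C\|a^*\|\le C\|a^*\|_{\ell^2}$. This proves \eqref{riesz}.

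Since $\phi(0)\le\phi\le1$, the space $\cH^{\otimes d}$ is $\ell^2(\Z^d)$ with an equivalent norm, and these estimates extend to all its symmetric elements. If $a\in\cN_d$, then $a$ is orthogonal to $a-a^*$. Hence $\|a\|\le\|a^*\|\le C\rho(a)$.
\end{proof}

\section{The discrete sine process}\label{sec-sine}

In this section $f$ is the indicator function of an arc. With $\sigma_0=\min(\sigma,1-\sigma)$ we have $\phi(t)=\min(|t|,\sigma_0)\asymp|t|$. For an integer $r\neq0$,
\begin{equation}\label{dipole}
\frac{|1-e(rt)|^2}{\phi(t)}\le C|r|,\qquad\int_\T\frac{|1-e(rt)|^2}{\phi(t)}\,dt\le C\log(2|r|).
\end{equation}
We also have
\begin{equation}\label{half}
\sum_{r\ne0}\frac{|1-e(rt)|^2}{r^2}=4\pi^2|t|(1-|t|)\asymp\phi(t).
\end{equation}
The operator $\nabla_r$ multiplies $\wt a$ by $\prod_i(1-e(-r_it_i))$, so it is bounded from $\cH^{\otimes d}$ to $\ell^2(\Z^d)$. By \eqref{half}, the seminorm $\cE$ of \eqref{energy} satisfies $\cE(a)\le C\|a\|$ on $\cH^{\otimes d}$.

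\begin{theorem}\label{thm-sine}
For the discrete sine process and every $d\ge1$,
\[
\rho(a)\asymp\|a\|\asymp\cE(a)\qquad(a\in\cN_d).
\]
Consequently \eqref{coercive} and \eqref{energy} hold.
\end{theorem}

The proof rests on three propositions. The first treats low frequencies, the second treats local differences, and the third combines the two kinds of estimate. Let $\Pi_\delta$ be the orthogonal projection which restricts $\wt a$ to $\{|t_1|\le\delta\}$.

\begin{proposition}\label{prop-low}
Suppose that the conclusion of Theorem \ref{thm-chaos} holds in degree $d-1$. Then for $a\in\cN_d$ with $\|a\|=1$ and $0<\delta\le1/4$,
\[
\|\Pi_\delta a\|\le C\big(\rho(a)+\delta^{1/5}\big).
\]
\end{proposition}

\begin{proposition}\label{prop-local}
For every $r\in(\Z\setminus\{0\})^d$ there is $C_r$ such that all symmetric $a\in\cH^{\otimes d}$ satisfy
\[
\sum_{x\in\Omega_r}|\nabla_ra(x)|^2\le C_r\,\rho(a)^2 .
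\]
\end{proposition}

\begin{proposition}\label{prop-glue}
Let $a\in\cN_d$ with $\|a\|=1$, and let $\eta\ge0$. Suppose that
\begin{enumerate}
\item[(i)] $\|\Pi_\delta a\|\le C_0(\eta+\delta^{1/5})$ for all $0<\delta\le1/4$;
\item[(ii)] $\sum_{x\in\Omega_r}|\nabla_ra(x)|^2\le C_r\eta^2$ for all $r$.
\end{enumerate}
Then $\eta\ge c$, where $c>0$ depends only on $\sigma$, $d$, $C_0$ and the family $(C_r)$.
\end{proposition}

\subsection{Low frequencies}
We use the main combinatorial lemma of Soshnikov \cite{So}: if $n\ge3$ and the real numbers $t_1,\dots,t_n$ have sum zero, then
\begin{equation}\label{sosh}
\sum_{(B_1,\dots,B_l)}\frac{(-1)^{l-1}}l\max_{0\le j<l}(t_{B_1}+\dots+t_{B_j})=0 ,
\end{equation}
where the sum is over ordered partitions as in \eqref{gamma}.

\begin{lemma}\label{lem-small}
Let $k,l\ge1$ and $n=k+l\ge3$. For $a\in\cH^{\otimes k}$ and $b\in\cH^{\otimes l}$,
\[
|\kappa_n(\Pi_\delta a\otimes b)|\le C_n\,\delta^{1/5}\|a\|\,\|b\| .
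\]
\end{lemma}

\begin{proof}
Suppose that $\sum|t_i|<\sigma_0$, and use the real representatives of the $t_i$ nearest to $0$. The integral in \eqref{gamma} is then $\sigma-\max_jv_j+\min_jv_j$, where $v_j=t_{B_1}+\dots+t_{B_j}$. The constant $\sigma$ contributes $\gamma_n(0)=0$. By \eqref{sosh} for $t$ and $-t$, we get $\gamma_n(t)=0$.

So in \eqref{fibre} we may assume that some coordinate of $s$ or of $t$ has modulus at least $\sigma_0/n$. Consider the part of $\Sigma_k(T)\cap D_j$ where $s$ has such a coordinate. Integrating over the other coordinates shows that the integral of $\prod\phi(s_i)^{-1}$ over this part is at most $C_n(1+j)^{k-1}\le C_n2^{j/2}$. There, \eqref{shell} improves to $C_n2^{j/4}\alpha_j(T)$. The same holds for $t$. Thus $D_j\times D_{j'}$ contributes at most $C_n2^{-\max(j,j')/4}\|a\|\|b\|$. Only indices with $2^{-j-1}<\delta$ occur, and summing over them gives the lemma.
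\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-low}]
Let $F$ be the component of $W(a)$ orthogonal to $\overline{\cP}_{d-1}$, so that $\|F\|_2=\rho(a)$. By the hypothesis, $F=\sum_{m\le d}W(a_m)$ with $a_d=a$, $a_m\in\cN_m$ and $\|a_m\|\le C$. Let $(u_\alpha)$ be an orthonormal basis of $\Pi_\delta\cH$. For $m\ge1$ write
\[
\Pi_\delta a_m=\sum_\alpha u_\alpha\otimes a_{m,\alpha};
\]
by \eqref{contract}, $a_{m,\alpha}\in\cN_{m-1}$. Put
\[
G=\sum_{m=1}^dmW(\Pi_\delta a_m),\qquad G_\alpha=\sum_{m=1}^dmW(a_{m,\alpha}),\qquad\lambda^2=\sum_{m=1}^d\|\Pi_\delta a_m\|^2 .
\]
Expand $\E[W(a_k)W(\Pi_\delta a_m)]$ by the diagram formula. There are two rows, and every block meets both. Consider the block containing the first variable of $\Pi_\delta a_m$.

The form $\kappa_2$ is the inner product of $\cH$, and $a_k$ is symmetric. So the partitions in which this block has two elements contribute exactly
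\[
k\sum_\alpha\E\big[W(a_{k,\alpha})W(a_{m,\alpha})\big].
\]
Each other partition gives a tensor product of cumulant operators from one row to the other. By Lemmas \ref{lem-flat} and \ref{lem-small}, it contributes at most $C\delta^{1/5}\|a_k\|\,\|\Pi_\delta a_m\|$. Summing over $k$ and $m$,
\[
\Big|\E(FG)-\sum_\alpha\E G_\alpha^2\Big|\le C\delta^{1/5}\lambda .
\]
The hypothesis, applied to each $G_\alpha$, gives $\sum_\alpha\E G_\alpha^2\ge c\lambda^2$. Theorem \ref{thm-upper} gives $|\E(FG)|\le C\rho(a)\lambda$. Hence $\|\Pi_\delta a\|\le\lambda\le C(\rho(a)+\delta^{1/5})$.
\end{proof}

\subsection{Local differences}\label{sec-local}
The idea is to represent a finite version of the process as a mixture of measures under which many intervals are independent.

\begin{proof}[Proof of Proposition \ref{prop-local}]
By continuity, it suffices to bound the sum by $C_r\E F^2$ for $F$ as in \eqref{top}. Constants in this proof may depend on $r$.

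\emph{Step 1: cells.} Let $L=2d\max_i|r_i|$. There are $L$ partitions of $\Z$ into intervals of length $L$, which we call cells. A pair $\{x_i,x_i+r_i\}$ is separated by only $|r_i|$ of these partitions. So every $x\in\Omega_r$ is \emph{adapted} to some partition, in the sense that each of its $d$ pairs lies within a cell. We fix one partition and consider only the $x$ adapted to it. Let $\cQ(x)$ be the family of cells containing the pairs. A given family arises from at most $(dL)^d$ points $x$.

There is $c_1>0$ such that, for every family of at most $d$ cells,
\begin{equation}\label{patterns}
\PP(\text{$\xi$ has exactly $d$ particles in each of these cells})\ge c_1 .
\end{equation}
Indeed, $0<K_\Lambda<1$ for finite $\Lambda$, since a nonzero trigonometric polynomial cannot vanish on an arc. The pattern $B\subset\Lambda$ has probability $|\det(K_\Lambda-1_{\Lambda\setminus B})|$, which is nonzero because $\|K_\Lambda-\frac12\|<\frac12$. If \eqref{patterns} failed along a sequence of families, a subsequence would split into clusters of fixed shapes drifting apart. Since $K(x,y)\to0$ as $|x-y|\to\infty$, the probabilities would tend to a product of positive numbers, a contradiction.

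\emph{Step 2: a finite model.} Let $N\to\infty$ through multiples of $L$, and choose odd $k$ with $k/N\to\sigma$. For a set $X\subset\Z/N\Z$ with $k$ elements put
\[
\Psi(X)=N^{-k/2}\big|\det\big(e(jx/N)\big)_{|j|<k/2,\ x\in X}\big| ,
\]
and put $\Psi(X)=0$ for the other subsets. Then $\Psi^2$ is the determinantal measure with kernel $N^{-1}\sum_{|j|<k/2}e(j(x-y)/N)$. Its finite-dimensional marginals converge to those of $\xi$.

For an edge $b$ of the cycle, let $H_b(X,Y)=1$ if $Y$ is obtained from $X$ by moving a particle across $b$ to an empty site, and let $H_b(X,Y)=0$ otherwise. This symmetric matrix has norm $1$. With $H=\sum_bH_b$ we have
\[
H\Psi=\lambda\Psi,\qquad\lambda=\sum_{|j|<k/2}2\cos(2\pi j/N).
\]
To see this, note that the determinant, as a function on $\Z^k$, is an eigenfunction of the adjacency operator with eigenvalue $\lambda$. It is a constant multiple of $\prod_{i<l}\sin(\pi(x_l-x_i)/N)$. This product is positive on $\{x_1<\dots<x_k<x_1+N\}$ and vanishes on the boundary of that region.

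\emph{Step 3: conditional independence.} Let $\mathcal C$ be the set of edges joining different cells. Expand $e^H$ in products of the $H_b$. For $J\subset\mathcal C$, let $M_J$ be the sum of the terms in which the unused edges of $\mathcal C$ are exactly those of $J$. These matrices have nonnegative entries, and
\begin{equation}\label{paths}
\sum_{J\supset J_0}M_J=\exp(H^{J_0}),\qquad H^{J_0}=H-\sum_{b\in J_0}H_b .
\end{equation}
Give the tuple $(Y,J,X,J',Y')$ the probability
\[
e^{-2\lambda}\,\Psi(Y)M_J(Y,X)M_{J'}(X,Y')\Psi(Y') .
\]
Then $X$ has law $\Psi^2$. Write $\PP_N$ and $\E_N$ for this probability and its expectation.

Call a cell \emph{isolated} if both its boundary edges belong to $J\cap J'$. Let $H_Q$ be the sum of the $H_b$ over the edges inside the cell $Q$. M\"obius inversion of \eqref{paths} shows that $M_J$ and $M_{J'}$ are tensor products of the matrices $e^{H_Q}$, for isolated $Q$, with a matrix acting on the remaining sites.

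Let $\cG$ be generated by $Y,J,J',Y'$ and the restriction of $X$ to the non-isolated cells. Given $\cG$, the restrictions $X_Q$ to the isolated cells are therefore independent, with laws proportional to $e^{H_Q}(Y_Q,\cdot)\,e^{H_Q}(\cdot,Y'_Q)$. An entry of $e^{H_Q}$ is positive exactly when the two configurations have the same number of particles. So every configuration in $Q$ with $|Y_Q|$ particles has conditional probability at least some $c_2(L)>0$.

\emph{Step 4: good cells.} Call a cell \emph{good} if it is isolated and contains $d$ particles of $X$. This event belongs to $\cG$. Fix a family $\cQ$ of at most $d$ cells, and let $J_0$ be the set of their boundary edges. Let $\chi$ be the indicator of the event that each contains $d$ particles, and put $\beta=\|\chi\Psi\|^2$. Multiplication by $\chi$ commutes with $H^{J_0}$, so
\[
\langle\chi\Psi,(H^{J_0}-\lambda)\chi\Psi\rangle=-\sum_{b\in J_0}\langle\chi\Psi,H_b\Psi\rangle\ge-2d\sqrt\beta .
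\]
By \eqref{paths} and Jensen's inequality for the spectral measure,
\[
\PP_N(\text{all cells of $\cQ$ are good})=\langle\chi\Psi,e^{2(H^{J_0}-\lambda)}\chi\Psi\rangle\ge\beta\exp(-4d/\sqrt\beta).
\]
By \eqref{patterns}, the lower limit of this probability as $N\to\infty$ is at least some $c_3>0$ independent of $\cQ$.

\emph{Step 5: orthogonality.} Given $\cG$, take the Hoeffding decomposition $F=\sum_\cQ F_\cQ$ over the families of isolated cells. The components are orthogonal. Each $F_\cQ$ depends only on the cells of $\cQ$ and has mean zero in each of them.

Suppose that all cells of $\cQ(x)$ are good. Since $L\ge2d$, we can fix the sites of these cells outside the $d$ pairs so that each cell holds $d$ particles whenever each pair holds exactly one. Let $\xi_{x_i}=\epsilon_i$ and $\xi_{x_i+r_i}=1-\epsilon_i$, and take the alternating sum over $\epsilon\in\{0,1\}^d$. For $F$ this extracts the coefficient of $\epsilon_1\cdots\epsilon_d$. That coefficient is $d!\,\nabla_ra(x)$, whatever the configuration in the other cells.

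Averaging over the other isolated cells removes the $F_\cQ$ with $\cQ\not\subset\cQ(x)$. The alternating sum removes those with $\cQ\subsetneq\cQ(x)$. So $d!\,\nabla_ra(x)$ is a signed sum of $2^d$ values of $F_{\cQ(x)}$, at configurations of conditional probability at least $c_2^d$. It follows that
\[
|\nabla_ra(x)|^2\le C\,\E_N\big(F_{\cQ(x)}^2\mid\cG\big).
\]
Summing over $x$ and taking expectations,
\[
\sum_{x\ \mathrm{adapted}}|\nabla_ra(x)|^2\,\PP_N(\text{all cells of $\cQ(x)$ are good})\le C\,\E_NF^2 .
\]
Only finitely many terms are nonzero. Let $N\to\infty$, use Step 4, and add the estimates for the $L$ partitions.
\end{proof}

\subsection{Combining the estimates}

\begin{proof}[Proof of Proposition \ref{prop-glue}]
Let $b(x)=\langle a,\delta_x\rangle$. Then $\wt b=\wt a\prod_i\phi(t_i)$, so $\|b\|_{\ell^2}\le1$. Since $a\in\cN_d$, the function $b$ vanishes at the diagonal points.

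Fix a small $\delta$ and put $R=\lceil\delta^{-2d}\rceil$. Write $a=a'+a''$, where $\wt{a'}$ is the restriction of $\wt a$ to $\{|t_i|>\delta\text{ for all }i\}$. By symmetry and (i),
\begin{equation}\label{split}
\|a''\|\le C(\eta+\delta^{1/5}),\qquad\|a'\|_{\ell^2}\le C\delta^{-d/2}.
\end{equation}
Let $r_1,\dots,r_d$ be independent and uniform in $\{\pm1,\dots,\pm R\}$, and write $\E_r$ for their expectation. The function $\theta(t)=\E_re(r_1t)$ is real, and $|\theta(t)|\le\min(1,1/(2R|t|))$. Hence
\begin{equation}\label{pairing}
\E_r\sum_xb(x)\nabla_ra(x)=\int|\wt a|^2\prod_i\phi(t_i)\big(1-\theta(t_i)\big)\,dt\ge2^{-d}(1-\|a''\|).
\end{equation}
By (ii), the terms with $x\in\Omega_r$ contribute at most $C_R\eta$. The rest is $\mathcal B(a)$, where
\[
\mathcal B(g)=\E_r\sum_{x\notin\Omega_r}b(x)\nabla_rg(x).
\]
We claim that
\begin{equation}\label{bad}
|\mathcal B(g)|\le CR^{-1/2}\|g\|_{\ell^2}\qquad\text{and}\qquad|\mathcal B(g)|\le C(\log R)^d\|g\| .
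\end{equation}

A non-diagonal $x$ lies outside $\Omega_r$ exactly when one of the equations
\begin{equation}\label{collisions}
x_i+r_i=x_j\quad(i\ne j),\qquad x_i+r_i=x_j+r_j\quad(i<j)
\end{equation}
holds. For fixed $x$, each has probability at most $1/R$. The first bound follows by Cauchy--Schwarz.

For the second, use inclusion--exclusion. It writes $\mathcal B(g)$ as a signed sum, over the nonempty subsystems of \eqref{collisions}, of the expressions $\E_r\sum b(x)\nabla_rg(x)$ with $x$ restricted to the solutions of the subsystem. A subsystem defines a graph on $\{1,\dots,d\}$. As a bilinear form in $(a,g)$, its expression is the tensor product of the analogous forms for the connected components. So it suffices to bound these.

A single vertex gives the multiplier $1-\theta$, of norm at most $2$. For a component with $k\ge2$ vertices and fixed $r$, the solution set $\ell_r\subset\Z^k$ is empty or is a line $v+\Z(1,\dots,1)$. For $g\in\cH^{\otimes k}$, the values of $\nabla_rg$ on such a line $\ell$ are the Fourier coefficients of
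\[
T\mapsto\int_{\Sigma_k(T)}\wt g(t)e(-v\cdot t)\prod_j\big(1-e(-r_jt_j)\big)\,dt .
\]
By Parseval, Cauchy--Schwarz and \eqref{dipole}, for any index $i$,
\begin{equation}\label{line}
\sum_{x\in\ell}|\nabla_rg(x)|^2\le C\,|r_i|\prod_{j\ne i}\log(2|r_j|)\,\|g\|^2 .
\end{equation}
Also $\E_r\sum_{x\in\ell_r}b_1(x)^2\le R^{-1}\|b_1\|_{\ell^2}^2$ for every $b_1\in\ell^2(\Z^k)$. So the form of the component has norm at most $C(\log R)^{(k-1)/2}$ on $\cH^{\otimes k}\times\cH^{\otimes k}$. This proves \eqref{bad}.

Apply the first bound in \eqref{bad} to $a'$ and the second to $a''$. With \eqref{split} and \eqref{pairing} we get
\[
2^{-d}\le C_R\eta+C\delta^{d/2}+C(\log R)^d(\eta+\delta^{1/5}).
\]
Choose $\delta$ so that the terms without $\eta$ add up to at most $2^{-d-1}$. Then $\eta\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sine}]
Assume the conclusion of Theorem \ref{thm-chaos} in degree $d-1$. The three propositions, with $\eta=\rho(a)$, give \eqref{coercive}, and Lemma \ref{lem-step} completes the induction. Thus $\rho(a)\asymp\|a\|$ on $\cN_d$ for every $d$.

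We prove $\|a\|\le C\cE(a)$ by a second induction. For $d=1$ it is \eqref{half}. Let $d\ge2$ and $a\in\cN_d$ with $\|a\|=1$. We apply Proposition \ref{prop-glue} with $\eta=\cE(a)$. Condition (ii) is immediate. To check (i), note that for $|t|\le\delta\le1/4$ the terms of \eqref{half} with $|r|<1/(4\delta)$ add up to at most $2\pi^2|t|$. So the remaining terms add up to at least $\phi(t)$, and
\[
\|\Pi_\delta a\|^2\le\sum_{|r_1|\ge1/(4\delta)}r_1^{-2}\sum_{x_1}\|a(x_1,\cdot)-a(x_1+r_1,\cdot)\|^2 .
\]
By \eqref{dipole}, the differences on the right are contractions of $a$ with bounded functionals on $\cH$. They belong to $\cN_{d-1}$ by \eqref{contract}, so we may replace their norms by $C\cE(\cdot)$.

In the resulting sum, the terms with $x\in\Omega_r$ give at most $C\cE(a)^2$. In the other terms the first pair meets the $j$-th pair for some $j\ge2$. For fixed $r_1,r_j$, this confines $(x_1,x_j)$ to at most four lines. Use \eqref{half} in the other variables. In $(x_1,x_j)$, use the geometric mean of the two bounds \eqref{line}. These terms then give at most
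\[
C\sum_{|r_1|\ge1/(4\delta)}\ \sum_{r_j\ne0}\frac{\big(\log(2|r_1|)\log(2|r_j|)\big)^{1/2}}{|r_1r_j|^{3/2}}\le C\delta^{2/5}.
\]
This is (i), and so $\cE(a)\ge c$.

Finally, $\cE$ vanishes on the diagonal point masses, hence on their closed span. For symmetric $a$ we conclude, using \eqref{circ}, that $\cE(a)=\cE(a^\circ)\asymp\rho(a^\circ)=\rho(a)$. This is \eqref{energy}.
\end{proof}

\section{Generalization to $\Z^D$}

Let $f:\T^D\to[0,1]$ have mean in $(0,1)$, and let $\xi$ be the associated process on $\Z^D$. Theorem \ref{thm-upper}, and with it Khintchine's inequality, holds for every such $f$. The only change in the proof is in Lemma \ref{lem-volume}, where $nt$ becomes $n\cdot t$; this is still uniform on $\T$ for $n\ne0$.

If $f$ is not an indicator function, Theorems \ref{thm-bonami}, \ref{thm-chaos} and \ref{thm-riesz} hold as well. In \eqref{differences} one takes $s_{ij}$ uniform in $[-\epsilon,\epsilon]^D$. The arguments of Section \ref{sec-sine} are specific to dimension one.

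\end{document}
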